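\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\bi}{\mathbf i}

\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Emphatic TD Contraction Follows from One Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HTM15} proved that the projected Bellman operator of emphatic temporal differences (ETD) is a contraction, whatever the target and behavior policies. Their proof and its later variants bound the Bellman operator by Jensen's inequality, and then use the non-expansion property of the projection. This note replaces both steps by the expansion of a single sum of squares. The resulting three-line calculation gives the full contraction moduli for ETD($0$) and ETD($\lambda$), and shows when they are attained.
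\end{abstract}

\section{Introduction}
The task in \emph{policy evaluation} is to estimate, from sampled transitions, the expected discounted return of a fixed policy from each state. When there are too many states to tabulate, \emph{temporal-difference} (TD) methods fit a linear combination of features, and their limit is a fixed point of a projected Bellman operator.

The quality of this fixed point depends on how the data are collected. If they come from the \emph{target policy} being evaluated, the operator is a contraction, and an error bound follows \citep{TVR97}. If they come from another \emph{behavior policy}, TD can diverge \citep{Baird95}. The \emph{emphatic TD} (ETD) algorithm of \citet{SMW16} reweights the states so that convergence is restored \citep{Yu15}, and \citet{HTM15} showed that this reweighting restores the contraction too.

Here we give a simpler proof of their result. Earlier proofs treat the Bellman operator and the projection separately, with an inequality for each. We treat the composition directly, as one least-squares fit of the next state's discounted value to the current state's features. The loss of this fit is nonnegative, and writing the loss out gives the theorem. No auxiliary lemma or quoted inequality is needed.

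Several proofs of the contraction are available. \citet{HTMM16} extend the original argument to a free decay rate, and \citet{White17} extends it to transition-based discounting. The shortest version we know is that of \citet[Lemma D.2]{LK26}, which gives the modulus $\sqrt\gamma$ for the one-step operator. All of these follow the two-step scheme of \citet{TVR97}, starting from Jensen's inequality. The ingredients of our proof also have a history. Bounding a bilinear form through row and column sums goes back to \citet{Schur11}, and \citet{SMW16} used such sums to prove that ETD is stable. The loss we expand is the usual regression loss of fitted policy evaluation \citep[see, e.g.,][]{LK25}. Sums of squares over transitions appear in the on-policy analyses of \citet{Ollivier18} and \citet{LO21} as Dirichlet forms, with the same function at both ends of a transition. Our contribution is the observation that putting the operator's output at one end, and its discounted input at the other, proves the whole theorem at once.

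\section{Preliminaries}
We use the setting of \citet{HTM15}: a Markov decision process with a finite state space $S$ and a discount factor $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P_\pi$ and reward vector $R_\pi$. Its value function $V^\pi$ is the fixed point of
\[
T^\pi v=R_\pi+\gamma P_\pi v .
\]
The behavior policy $\mu$ enters only through its stationary distribution $d_\mu$.

For a weight vector $d\ge0$, write $\langle x,y\rangle_d=\sum_s d(s)x(s)y(s)$ and $\|x\|_d^2=\langle x,x\rangle_d$. The feature vectors $\phi(s)\in\R^n$ form the columns of a matrix $\Phi$. For $d>0$, let $\Pi_d$ be the orthogonal projection onto $\{\Phi\T\theta:\theta\in\R^n\}$ in this inner product. It is a linear map, and by definition $x-\Pi_dx$ is orthogonal to $\Pi_dx$:
\begin{equation}\label{eq:proj}
\langle \Pi_d x,\,x\rangle_d=\|\Pi_d x\|_d^2 .
\end{equation}

ETD($0$) weights the states by $f\T=d_\mu\T(I-\gamma P_\pi)^{-1}$. Equivalently,
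\begin{equation}\label{eq:f}
\gamma f\T P_\pi=(f-d_\mu)\T .
\end{equation}

ETD($\lambda$) takes a parameter $\lambda\in[0,1)$ and an interest function $i\ge0$ on $S$. Its Bellman operator, which also fixes $V^\pi$, is
\[
T^{(\lambda)}v=(I-\gamma\lambda P_\pi)^{-1}R_\pi+P^\lambda_\pi v,
\qquad
P^\lambda_\pi=I-(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi).
\]
With $\bi(s)=i(s)d_\mu(s)$, it weights the states by $m\T=\bi\T(I-P^\lambda_\pi)^{-1}$. Equivalently,
\begin{equation}\label{eq:m}
m\T P^\lambda_\pi=(m-\bi)\T .
\end{equation}

We assume $f>0$ and $m>0$, as is needed to define the norms and projections. The vectors $d_\mu$ and $\bi$ may have zero entries. The limit $\theta^*$ of ETD($\lambda$) satisfies
\[
\Phi\T\theta^*=\Pi_mT^{(\lambda)}(\Phi\T\theta^*),
\]
and that of ETD($0$) satisfies the same equation with $\Pi_fT^\pi$ \citep{MYWS15}. In the corollaries below, $\theta^*$ denotes a solution of the relevant equation.

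\section{Results}
We first prove Theorem 1 of \citet{HTM15}, which concerns ETD($0$).

\begin{Theorem}\label{thm:one}
Let $\kappa=\min_s d_\mu(s)/f(s)$. For all $v_1,v_2\in\R^{|S|}$,
\[
\|\Pi_fT^\pi v_1-\Pi_fT^\pi v_2\|_f\le\sqrt{\gamma(1-\kappa)}\,\|v_1-v_2\|_f .
\]
\end{Theorem}

\begin{proof}
Put $v=v_1-v_2$ and $u=\Pi_fT^\pi v_1-\Pi_fT^\pi v_2=\Pi_f(\gamma P_\pi v)$. Then
\begin{equation}\label{eq:square}
\begin{split}
0&\le\sum_{s,s'}f(s)P_\pi(s'|s)\bigl(u(s)-\gamma v(s')\bigr)^2\\
&\overset{(a)}{=}\|u\|_f^2-2\langle u,\gamma P_\pi v\rangle_f+\gamma\|v\|_{f-d_\mu}^2\\
&\overset{(b)}{=}\gamma\|v\|_{f-d_\mu}^2-\|u\|_f^2 .
\end{split}
\end{equation}
In (a) we expand the square, using $\sum_{s'}P_\pi(s'|s)=1$ for the first term and \eqref{eq:f} for the last. Step (b) is \eqref{eq:proj}. Since $f-d_\mu\le(1-\kappa)f$, we get $\|u\|_f^2\le\gamma(1-\kappa)\|v\|_f^2$.
\end{proof}

Error bounds now follow by the standard Pythagorean argument.

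\begin{corollary}\label{cor:one}
The ETD($0$) error $e=\Phi\T\theta^*-V^\pi$ satisfies
\[
\|e\|_f\le\frac{\|\Pi_fV^\pi-V^\pi\|_f}{\sqrt{1-\gamma(1-\kappa)}},
\qquad
\|e\|_{d_\mu}\le\|\Pi_fV^\pi-V^\pi\|_f .
\]
\end{corollary}

\begin{proof}
Take $v_1=\Phi\T\theta^*$ and $v_2=V^\pi$ in \eqref{eq:square}. Then $v=e$, and $u=\Phi\T\theta^*-\Pi_fV^\pi$ is orthogonal to $e-u=\Pi_fV^\pi-V^\pi$. Hence
\[
\|\Pi_fV^\pi-V^\pi\|_f^2=\|e\|_f^2-\|u\|_f^2\ge\|e\|_f^2-\gamma\|e\|_{f-d_\mu}^2 .
\]
The right side is at least $(1-\gamma(1-\kappa))\|e\|_f^2$. As $f-d_\mu\ge0$ by \eqref{eq:f}, it is also at least $\|e\|_f^2-\|e\|_{f-d_\mu}^2=\|e\|_{d_\mu}^2$.
\end{proof}

The first bound appears in \citet{HTMM16}. It implies Corollary 1 of \citet{HTM15}, because $\sqrt{1-x}\ge1-\sqrt x$ on $[0,1]$. The second appears in \citet{HTMM16} with a larger constant. When reading it, note that $f$ has total mass $1/(1-\gamma)$.

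The same sum of squares handles ETD($\lambda$).

\begin{Theorem}\label{thm:two}
Let $\beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}$ and $\kappa_\lambda=\min_s\bi(s)/m(s)$. For all $v_1,v_2\in\R^{|S|}$,
\[
\|\Pi_mT^{(\lambda)}v_1-\Pi_mT^{(\lambda)}v_2\|_m\le\sqrt{\beta(1-\kappa_\lambda)}\,\|v_1-v_2\|_m .
\]
\end{Theorem}

\begin{proof}
By the geometric series,
\[
P^\lambda_\pi=\gamma(1-\lambda)(I-\gamma\lambda P_\pi)^{-1}P_\pi=\beta K,
\qquad
K=(1-\gamma\lambda)\sum_{k\ge0}(\gamma\lambda)^kP_\pi^{k+1}.
\]
The matrix $K$ is an average of stochastic matrices, so it is stochastic, and \eqref{eq:m} reads $\beta m\T K=(m-\bi)\T$. Thus \eqref{eq:square} holds with $(\beta,K,m,\bi)$ in place of $(\gamma,P_\pi,f,d_\mu)$. That is, for $v=v_1-v_2$ and $u=\Pi_mT^{(\lambda)}v_1-\Pi_mT^{(\lambda)}v_2=\Pi_m(\beta Kv)$,
\begin{equation}\label{eq:square2}
0\le\sum_{s,s'}m(s)K(s'|s)\bigl(u(s)-\beta v(s')\bigr)^2=\beta\|v\|_{m-\bi}^2-\|u\|_m^2 .
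\end{equation}
The claim follows from $m-\bi\le(1-\kappa_\lambda)m$.
\end{proof}

Since $\kappa_\lambda\ge0$, this contains Theorem 2 of \citet{HTM15}, whose modulus is $\sqrt\beta\le\sqrt\gamma$. The extra factor $1-\kappa_\lambda$ comes from keeping a term that their proof discards. Their second error bound is recovered in the same way as the first.

\begin{corollary}\label{cor:two}
The ETD($\lambda$) error $e=\Phi\T\theta^*-V^\pi$ satisfies
\[
\|e\|_m\le\frac{\|\Pi_mV^\pi-V^\pi\|_m}{\sqrt{1-\beta(1-\kappa_\lambda)}},
\qquad
\|e\|_{\bi}\le\|\Pi_mV^\pi-V^\pi\|_m .
\]
\end{corollary}

\begin{proof}
Repeat the proof of Corollary \ref{cor:one}, using \eqref{eq:square2} in place of \eqref{eq:square}.
\end{proof}

The proof also identifies the cases of equality. For $\beta>0$, Theorem \ref{thm:two} holds with equality exactly when every term of the sum in \eqref{eq:square2} vanishes and $v$ is supported on the states that minimize $\bi(s)/m(s)$. We illustrate this with a variant of the two-state example of \citet{HTM15}. Their example approaches the bound in a limit, and this one attains it.

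\paragraph{Example}
There are two states, Left and Right, and the action selects the next state. The behavior policy selects Right with probability $\epsilon\in(0,1)$, and the target policy always selects Right. Take $\gamma>0$, $i\equiv1$, and the single feature $\phi\equiv1$. Then
\[
K=P_\pi=\begin{pmatrix}0&1\\0&1\end{pmatrix},
\qquad
\bi=(1-\epsilon,\ \epsilon)\T,
\qquad
m=\Bigl(1-\epsilon,\ \epsilon+\frac{\beta}{1-\beta}\Bigr)\T ,
\]
so $\bi(s)/m(s)$ is smallest at Right. For $v=(0,1)\T$ we have $u=(\beta,\beta)\T$. Every transition ends at Right, so every term of the sum in \eqref{eq:square2} vanishes. The modulus in Theorem \ref{thm:two} is therefore attained for all such $\gamma$, $\lambda$ and $\epsilon$. Setting $\lambda=0$ gives the same conclusion for Theorem \ref{thm:one}.

\section{Discussion}
The relation to the earlier proof can be made exact. The sum in \eqref{eq:square} equals
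\[
\gamma^2\sum_{s,s'}f(s)P_\pi(s'|s)\bigl(v(s')-(P_\pi v)(s)\bigr)^2+\|\gamma P_\pi v-u\|_f^2 .
\]
The first term is the gap in Jensen's inequality, and the second is the gap in the non-expansion of $\Pi_f$. The earlier proof removes them one at a time, passing through the intermediate quantity $\|P_\pi v\|_f$. That quantity cancels when the two gaps are added, so there is no need to estimate it.

The original argument was already short, and the saving is that its two inequalities, each with a proof of its own, become one identity. Nothing is lost in the process: taking features that span $\R^{|S|}$ makes the projections trivial, and gives the contraction of $T^\pi$ and $T^{(\lambda)}$ themselves.

\end{document}
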